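# Leader-Based Nash Equilibrium Seeking With Polylogarithmically Many Bits per Player in Monotone Games on Bounded-Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the communication needed to find a Nash equilibrium of an $N$-player game with scalar actions in compact intervals and a monotone, Lipschitz continuous pseudo-gradient. The cost functions are private and are coupled through a known interference graph of fixed maximum degree $d$. We design a deterministic algorithm in which one player acts as a leader. For normalized costs, it reaches average regret $\epsilon$ after each player has exchanged $O(\log^{d+8}(1/\epsilon))$ bits with the leader, independently of $N$. To our knowledge, every earlier per-player bound for this class was polynomial in $1/\epsilon$ or in $N$. For strongly monotone games with condition number $\kappa$, the total traffic over any connected communication graph is $O(S\log^{d+8}(\kappa N)\log(1/\epsilon))$ bits, where $S$ is the smallest sum of distances to one vertex. For every communication graph, some interference graph of maximum degree two forces every deterministic asynchronous algorithm to send $\Omega(S\log(1/\epsilon)/\log^2N)$ bits. All bounds concern transmitted bits, not local computation or rounds.

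## I. INTRODUCTION

In many networked games, such as flow control in wireless and optical networks, a player is affected by only a few others. This structure is recorded by an *interference graph* [1], while messages travel over a *communication graph*. Salehisadaghiani and Pavel [2], [3] separated the two graphs and gave a gossip algorithm in which each player estimates only the actions that affect its cost. They showed that sparse interference shortens each iteration. Their simulation also needed fewer iterations, which raises the question of how much communication sparsity can save in total.

In this work we show that sparsity can remove the polynomial dependence on the accuracy and on the condition number. A player of bounded degree needs to exchange only polylogarithmically many bits with a leader. We assume monotonicity only for the pseudo-gradient as a whole. The game need not have a potential or split into convex or monotone local pieces.

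*Literature review.* The design of estimate exchanges for a given pair of graphs is developed further in [4]. Faster methods for monotone games appear in [5], [6], and quantized messages are treated in [7], [8]. These are gradient-type methods. Their benchmark is the extragradient method, with $O(1/\epsilon)$ iterations for monotone games and $O(\kappa\log(1/\epsilon))$ for strongly monotone games [9], [10]. A lower bound of order $1/\epsilon$ on the rounds of gradient-span methods for saddle problems is proved in [6].

Cutting-plane methods depend logarithmically on the accuracy, but they evaluate the whole pseudo-gradient a number of times at least linear in $N$ [11]. A player of degree $d$ could instead send a table of its gradient, but the table has order $\epsilon^{-(d+1)}$ entries.

The closest results concern optimization. Dong et al. [12] minimize a sum of convex functions, each depending on few coordinates, with nearly linearly many subgradient queries and no dependence on the condition number. Ghadiri et al. [13] obtain a corresponding bound on bits in the blackboard model. These bounds are polynomial in the local dimensions, which is better than ours. However, they require a potential whose local terms are all convex, because each query must produce a valid local cut. A single player in a general monotone game cannot supply such a cut.

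Our algorithm averages its iterates with positive random weights. We show that convergence survives *any* correlation among the weights. We then choose a correlation that smooths each player's gradient in the directions along which that player's neighborhood has moved. As a result, a short polynomial model of the gradient is needed only polylogarithmically many times.

Several ingredients have precedents. With deterministic weights, Lemma 1 is related to the analysis of best-response dynamics and Frank–Wolfe iterations [14], [15] and to anytime online-to-batch conversion [16]. The homogenization $wF(y/w)$ is from [17]. Noise on dyadic intervals is used in differential privacy [18], and bounding rare updates by determinant growth is standard in linear bandits [19]. Smoothing adapted to an algorithm's own distribution appears in [20], and local models of Gaussian-smoothed gradients appear in [21]. The lower bound uses the embedding method of [22].

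### A. Notation and Gaussian Notions

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_{B}^2=v^\top Bv$. Time intervals are sets of integers.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$. The normalized Hermite polynomials $\chi_\alpha$ form an orthonormal basis of $L^2(\gamma)$, and $\binom{k+p}{p}$ of them have degree $|\alpha|\le p$. For $G\sim\gamma$ and $0\le\sigma\le1$ they satisfy [23, Ch. 11]
$$\mathbb E\,\chi_\alpha\big(\sigma x+\sqrt{1-\sigma^2}\,G\big)=\sigma^{|\alpha|}\chi_\alpha(x).\tag{1}$$

## II. PROBLEM STATEMENT

The players are $V=\{1,\dots,N\}$, $N\ge2$. Player $i$ chooses $x_i\in[-1,1]$, and $\Omega=[-1,1]^N$. Its cost $J_i$ depends on $x_i$ and on the actions of its neighbors in the interference graph $G_I$, and is differentiable in $x_i$. The pseudo-gradient $F$ has components $F_i=\nabla_{x_i}J_i$.

**Assumption 1.** The communication graph $G_C$ is connected and undirected. Both graphs are known to the players, and $J_i$ is known only to player $i$.

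In [2], $G_C$ contains a maximal triangle-free spanning subgraph of a connected $G_I$, which implies connectivity. Let $\operatorname{dist}$ be the distance in $G_C$ and define
$$S=\min_{j\in V}\sum_{i\in V}\operatorname{dist}(i,j).$$
A fixed minimizer is called the *leader*.

Algorithms are deterministic and asynchronous. A player sends nonempty bit strings to its neighbors in $G_C$, either at the start or upon receiving a message. Its messages and output depend only on the public data, its cost, and the sequence of messages it has received. Each link delivers in order, with arbitrary finite delays, so a message may wait until a gossip schedule activates its link. An algorithm must terminate with a correct output for all delays. Its *traffic* is the number of bits summed over all links. Local computation is not charged.

**Assumption 2.** For all $x,y\in\Omega$ and $i\in V$,
$$\langle F(x)-F(y),x-y\rangle\ge0,\qquad |F_i(x)|\le1,\qquad |F_i(x)-F_i(y)|\le\|x-y\|_\infty .$$

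Any game on compact intervals with a monotone Lipschitz pseudo-gradient takes this form after rescaling the actions and dividing all costs by a common constant.

A player may see its neighbors only through a few aggregates, so we describe sparsity as follows.

**Assumption 3.** For each $i$ there is a publicly known matrix $A_i\in\mathbb Z^{n_i\times N}$ of full row rank such that $F_i(x)=f_i(A_ix)$ for some private function $f_i$.

Let $M\ge2$ bound the sum of the absolute values of the entries of each $A_i$, and put $n=\max_i n_i$.

**Remark 1.** Assumption 3 always holds with $A_i$ selecting the coordinates of $i$ and its neighbors. If $G_I$ has maximum degree $d\ge 1$, this gives $n_i=\deg(i)+1$ and $M=d+1$.

**Definition 1.** The *regret* of player $i$ at $x$ is $J_i(x)-\min_{u_i\in[-1,1]}J_i(u_i,x_{-i})$. A Nash equilibrium is a point at which all regrets vanish. The *gap* of $x$ is
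$$\operatorname{Gap}(x)=\max_{u\in\Omega}\langle F(x),x-u\rangle .$$

Monotonicity makes $J_i$ convex in $x_i$. Hence the sum of the regrets is at most $\operatorname{Gap}(x)$, and the Nash equilibria are the points of zero gap [9]. We seek a point of small gap such that each player learns its own coordinate.

## III. SKETCH-BASED ALGORITHM

Fix $0<\epsilon\le1$. Let $T$ be the smallest power of $4$ with $T\ge\max\{(25/\epsilon)^4,M+1\}$, and set
$$\ell=1+\log_2T,\qquad \beta=\frac1{4\ell^{3/2}},\qquad \eta=\frac1{4\sqrt T}.$$
Then $T\ge4^{10}$ and $\ell=\Theta(\log(M/\epsilon))$.

Let $\mathcal D$ be the family of dyadic intervals $\{j2^h+1,\dots,(j+1)2^h\}\subseteq[1,T]$. It has fewer than $2T$ members, and each time belongs to $\ell$ of them. Every interval in $[1,T]$ is a disjoint union of at most $2\ell$ members.

The leader generates deterministic points $z_1,\dots,z_T\in\Omega$. We associate random averages with them. These are never sampled, since only their distributions are used.

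Let $\zeta_0,\dots,\zeta_N$ and $\xi_D$, $D\in\mathcal D$, be independent standard Gaussian variables, each clipped to $[-2\sqrt\ell,2\sqrt\ell]$. With $\zeta=(\zeta_1,\dots,\zeta_N)$, define
$$w_s=1+\beta\sum_{D\ni s}\xi_D,\qquad Y_t=\beta\zeta+\sum_{s=1}^tw_sz_s,\qquad W_t=1+\beta\zeta_0+\sum_{s=1}^tw_s.\tag{2}$$
The variables $W_0$ and $w_s$ lie in $[\frac12,\frac32]$ and have mean one, and $\|Y_0\|_\infty\le\frac12$. Therefore $X_t:=Y_t/W_t\in\Omega$ and $W_t\le2T$. The leader needs to estimate
$$g_t=\mathbb E\,[W_tF(X_t)].\tag{3}$$

Fix a player $i$ and omit its index from the following local quantities. Put
$$k=n_i+1,\qquad v(B)=\sum_{s\in B}(A_iz_s,1)\in\mathbb R^k,\qquad H_0=\operatorname{diag}(A_iA_i^\top,1),$$
and define
$$\begin{aligned}
a_t&=(0,1)+v([1,t]),\\
C_t&=H_0+\sum_{D\in\mathcal D}v(D\cap[1,t])\,v(D\cap[1,t])^\top,\\
H_t&=H_0+\sum_{D\in\mathcal D,\ D\subseteq[1,t]}v(D)\,v(D)^\top .
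\end{aligned}\tag{4}$$
The matrices $H_t$ are nondecreasing, and $0\prec H_t\preceq C_t$. Without clipping, $(A_iY_t,W_t)$ would be Gaussian with mean $a_t$ and covariance $\beta^2C_t$.

Let $\phi(y,w)=wf_i(y/w)$ if $0<w\le2T$ and $y/w\in A_i\Omega$, and let $\phi=0$ elsewhere. Then $|\phi|\le2T$ and $g_{t,i}=\mathbb E\,\phi(A_iY_t,W_t)$.

Choose an integer $p=p_i\ge2$ and set
$$K=\binom{k+p}{p},\qquad \delta=\tfrac12T^{-3/(p+1)},\qquad \theta=\frac{\delta}{6\ell^2}.\tag{5}$$

A *refresh* at time $r$ is the following exchange. The leader sends $a_r$ and $C_r$ to the player. The player forms
$$\psi_r(u)=\phi\big(a_r+\beta C_r^{1/2}u\big)$$
and returns its $K$ Hermite coefficients of degree at most $p$, rounded toward zero to multiples of $(KT)^{-1/2}$. The polynomial $q_r$ with these coefficients is the player's *sketch*.

The algorithm consists of the following steps.

**1- Initialization Step.** The leader refreshes every player at time $0$, computes $\hat g_0$ by the rule in Step 3, and sets $z_1=0$. It then performs Steps 2 and 3 for $t=1,\dots,T$.

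**2- Communication Step.** For each player, the leader computes (4). Let $r$ be that player's last refresh time. If
$$\operatorname{tr}\big(H_r^{-1}(H_t-H_r)\big)>\theta^2,\tag{6}$$
the leader refreshes the player at time $t$ and sets $r=t$. Otherwise no message is sent.

**3- Local Step.** For each player, the leader computes
$$b=\beta^{-1}C_r^{-1/2}(a_t-a_r),\qquad \Delta=C_r^{-1/2}(C_t-C_r)C_r^{-1/2}.\tag{7}$$
It defines $\hat g_{t,i}$ as the mean of $q_r$ under $\mathcal N(b,I_k+\Delta)$, rounded to a nearest multiple of $1/T$. It then sets
$$z_{t+1}=\Pi_\Omega\big[z_t-\eta(\hat g_t-\hat g_{t-1})\big],\tag{8}$$
where $\Pi_\Omega$ is the Euclidean projection.

After iteration $T$, the leader sends each player its coordinate of
$$\bar x=\frac1{T+1}\sum_{t=1}^Tz_t .$$

## IV. CONVERGENCE

The argument has two parts. Lemma 1 reduces convergence to an online linear problem with losses $g_t-g_{t-1}$. Lemmas 2–4 show that the sketches determine these losses accurately.

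For $u\in\Omega$, let $\Gamma_t(u)=\mathbb E\,[W_t\langle F(X_t),X_t-u\rangle]$.

**Lemma 1.** Under Assumption 2, for $1\le t\le T$ and $u\in\Omega$,
$$\Gamma_t(u)-\Gamma_{t-1}(u)\le\langle g_t-g_{t-1},z_t-u\rangle,\qquad \|g_t-g_{t-1}\|_\infty\le3 .$$

*Proof.* By (2), every realization satisfies
$$W_t(X_t-z_t)=W_{t-1}(X_{t-1}-z_t),\qquad X_t-X_{t-1}=\frac{w_t}{W_t}(z_t-X_{t-1}).\tag{9}$$
Since $w_t>0$, the second identity and monotonicity give $\langle F(X_t)-F(X_{t-1}),X_{t-1}-z_t\rangle\le0$. The first identity then gives
$$W_t\langle F(X_t),X_t-z_t\rangle\le W_{t-1}\langle F(X_{t-1}),X_{t-1}-z_t\rangle .$$
Thus $\Gamma_t(z_t)\le\Gamma_{t-1}(z_t)$. Because $z_t$ is deterministic, $\Gamma_s(u)=\Gamma_s(z_t)+\langle g_s,z_t-u\rangle$ for $s=t-1,t$. This proves the first claim.

By Assumption 2 and (9),
$$|W_tF_i(X_t)-W_{t-1}F_i(X_{t-1})|\le w_t+W_{t-1}\frac{2w_t}{W_t}\le3w_t .$$
Taking expectations proves the second claim. ∎

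**Remark 2.** The proof uses no independence among the weights. The averages $X_t$ may therefore remain widely spread, while the spread adds no error term to Lemma 1.

**Lemma 2.** Whenever (7) is evaluated, $\|b\|\le\delta$ and $\|\Delta\|_F\le\delta$.

*Proof.* The case $r=t$ is immediate. Otherwise (6) fails. The intervals $D\in\mathcal D$ contained in $(r,t]$ all contribute to $H_t-H_r$, and $C_r\succeq H_r$. Hence
$$\sum_{D\subseteq(r,t]}\|v(D)\|^2_{C_r^{-1}}\le\theta^2.\tag{10}$$
Splitting into at most $2\ell$ dyadic intervals and applying Cauchy–Schwarz gives
$$\|v(B)\|_{C_r^{-1}}\le\sqrt{2\ell}\,\theta\le1\quad\text{for every interval }B\subseteq(r,t].\tag{11}$$
In particular, $\|b\|\le\sqrt{2\ell}\,\theta/\beta=4\sqrt2\,\ell^2\theta\le\delta$.

For $D\in\mathcal D$, put $u=v(D\cap[1,r])$ and $e=v(D\cap(r,t])$. The contribution of $D$ to $C_t-C_r$ is $ue^\top+eu^\top+ee^\top$. It vanishes if $D$ misses $(r,t]$. The intervals inside $(r,t]$ have $u=0$, and by (10) they contribute at most $\theta^2$ to $\|\Delta\|_F$ in total.

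Every remaining interval contains $r+1$ or $t$, so there are at most $2\ell$ of them. For each, $uu^\top\preceq C_r$ gives $\|u\|_{C_r^{-1}}\le1$, and (11) applies to $e$. Therefore
$$\|\Delta\|_F\le\theta^2+2\ell\cdot3\sqrt{2\ell}\,\theta\le9\ell^{3/2}\theta\le\delta.\qquad∎$$

**Lemma 3.** Let $0<\delta\le\frac12$, let $\|b\|\le\delta$, and let $\Delta$ be symmetric with $\|\Delta\|_F\le\delta$. Let $\pi$ be the density of $\mathcal N(b,I_k+\Delta)$ with respect to $\gamma$, and let $\pi^{>p}$ be its part of Hermite degree greater than $p$. Then
$$\|\pi\|_{L^2(\gamma)}\le2,\qquad \|\pi^{>p}\|_{L^2(\gamma)}\le2(2\delta)^{(p+1)/2}.$$

*Proof.* Put $\sigma=\sqrt{2\delta}$, and let $U\sim\mathcal N(b/\sigma,I_k+\Delta/\sigma^2)$ have density $\tilde\pi$ with respect to $\gamma$. Let $e_j$ be the eigenvalues of $\Delta/\sigma^2$, and let $c_j$ be the coordinates of $b/\sigma$ in a corresponding orthonormal eigenbasis. Then $\sum e_j^2\le\frac14$ and $\sum c_j^2\le\frac14$. Gaussian integration in each coordinate yields
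$$\|\tilde\pi\|^2_{L^2(\gamma)}=\prod_j(1-e_j^2)^{-1/2}\exp\Big(\frac{c_j^2}{1-e_j}\Big)\le\Big(\frac34\Big)^{-1/2}e^{1/2}<4 .$$
If $G\sim\gamma$ is independent of $U$, then $\sigma U+\sqrt{1-\sigma^2}\,G$ has density $\pi$. By (1), the coefficient of $\chi_\alpha$ in $\pi$ is $\sigma^{|\alpha|}$ times its coefficient in $\tilde\pi$. Parseval's identity gives both bounds. ∎

**Lemma 4.** Under Assumptions 2 and 3, $\|\hat g_t-g_t\|_\infty\le8/\sqrt T$ for $0\le t\le T$.

*Proof.* Fix $i$ and let $\nu=\mathcal N(b,I_k+\Delta)$ as in (7). If the clipping in (2) is removed, $\mathbb E\,\phi(A_iY_t,W_t)$ becomes $\mathbb E_\nu\psi_r$.

The vector $(A_iY_t,W_t)$ involves at most $2T+M+1\le3T$ Gaussian variables. Each is changed by clipping with probability at most $2e^{-2\ell}$. Since $|\phi|\le2T$ and $e^{-2\ell}\le(2T)^{-2.8}$,
$$|g_{t,i}-\mathbb E_\nu\psi_r|\le24T^2e^{-2\ell}\le T^{-1/2}.$$

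The part of $\psi_r-q_r$ of degree greater than $p$ has $L^2(\gamma)$ norm at most $2T$. The remaining part consists of rounding errors and has norm at most $T^{-1/2}$. Lemmas 2 and 3 and (5) give
$$|\mathbb E_\nu(\psi_r-q_r)|\le2T\cdot2T^{-3/2}+2T^{-1/2}=6T^{-1/2}.$$
The rounding in Step 3 adds at most $1/T$. ∎

**Theorem 1.** Under Assumptions 1–3, the output satisfies $\operatorname{Gap}(\bar x)\le\epsilon N$. In particular, the average regret of the players is at most $\epsilon$.

*Proof.* Put $h_t=g_t-g_{t-1}$ and $\hat h_t=\hat g_t-\hat g_{t-1}$. Lemmas 1 and 4 give $\|\hat h_t-h_t\|_\infty\le16/\sqrt T$ and $\|\hat h_t\|_\infty\le4$. For $u\in\Omega$, (8) implies
$$\|z_{t+1}-u\|^2\le\|z_t-u\|^2-2\eta\langle\hat h_t,z_t-u\rangle+16\eta^2N .$$
Summing over $t$ gives
$$\sum_{t=1}^T\langle\hat h_t,z_t-u\rangle\le\frac N{2\eta}+8\eta NT=4N\sqrt T .$$
Replacing $\hat h_t$ by $h_t$ changes the sum by at most $32N\sqrt T$. Since $\Gamma_0(u)\le2N$, Lemma 1 yields $\Gamma_T(u)\le37N\sqrt T$.

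By monotonicity and (2),
$$\Gamma_T(u)\ge\mathbb E\,[W_T\langle F(u),X_T-u\rangle]=(T+1)\langle F(u),\bar x-u\rangle .$$
Hence $\langle F(u),\bar x-u\rangle\le37N/\sqrt T$ for every $u\in\Omega$.

Given $y\in\Omega$, apply this to $u=\bar x+\sigma(y-\bar x)$ with $\sigma=3T^{-1/4}\le1$. Since $\|F(u)-F(\bar x)\|_\infty\le2\sigma$,
$$\langle F(\bar x),\bar x-y\rangle\le\frac{37N}{\sigma\sqrt T}+4\sigma N\le25NT^{-1/4}\le\epsilon N.\qquad∎$$

## V. COMMUNICATION COST

We first count the bits exchanged by one player. We then treat strongly monotone games and prove a lower bound. Implied constants are absolute unless a degree is declared fixed.

**Lemma 5.** Under Assumption 3, for any sequence $z_1,\dots,z_T\in\Omega$, a player is refreshed at most $1+6k\ell/\theta^2$ times.

*Proof.* If (6) holds, then
$$\frac{\det H_t}{\det H_r}\ge1+\operatorname{tr}\big(H_r^{-1}(H_t-H_r)\big)>1+\theta^2\ge e^{\theta^2/2}.$$
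The matrix $H_0$ is integral and positive definite, so $\det H_0\ge1$. Also $\sum_{D\in\mathcal D}|D|^2=T(2T-1)$, which gives
$$\operatorname{tr}H_T\le(M^2+1)\big(1+T(2T-1)\big)\le2T^4 .$$
Thus $\ln\det H_t$ is nondecreasing and stays between $0$ and $k\ln(2T^4)\le3k\ell$. It grows by at least $\theta^2/2$ between consecutive refreshes. ∎

**Theorem 2.** Under Assumptions 1–3, the algorithm reaches $\operatorname{Gap}(\bar x)\le\epsilon N$, and player $i$ exchanges
$$O\left((n_i+1)\,\ell^6\binom{n_i+1+p_i}{p_i}\Big(\frac M\epsilon\Big)^{24/(p_i+1)}\right)\tag{12}$$
bits with the leader, where $\ell=\Theta(\log(M/\epsilon))$. Suitable choices of $p_i$ give each of the bounds

i) $O(\ell^{\,n_i+7})$,

ii) $2^{O(\sqrt{\ell\log(n_i+1)})}$.

In particular, if $G_I$ has fixed maximum degree $d$ and $\epsilon\le\frac12$, each player exchanges $O(\log^{d+8}(1/\epsilon))$ bits with the leader, whatever the value of $N$.

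*Proof.* By (8), the coordinates of $z_t$ are multiples of $1/(4T^{3/2})$. So the entries of $a_r$ and $C_r$ are multiples of $1/(16T^3)$, of magnitude at most $2T^4$. A request takes $O(k^2\ell)$ bits, which is $O(K\ell)$ because $p\ge2$.

A reply consists of $K$ integers. By Parseval's identity and $|\psi_r|\le2T$, their mean square is at most $4T^3$. Encode an integer $m$ with $O(\log(2+m^2))$ self-delimiting bits. By concavity of the logarithm, the reply takes $O(K\ell)$ bits. The final message takes $O(\ell)$ bits.

Lemma 5 and (5) allow $O(k\ell^5T^{6/(p+1)})$ refreshes, for a total of $O(kK\ell^6T^{6/(p+1)})$ bits. Since $T=O((M/\epsilon)^4)$, this proves (12).

For i), take $p=\ell$. Then $T^{6/(p+1)}\le64$ and
$$kK=k\,\ell^k\prod_{j=1}^k\Big(\frac1j+\frac1\ell\Big)=O(\ell^k),$$
because every factor with $j\ge2$ is at most $\frac23$.

For ii), take $p=1+\lceil\sqrt{\ell/\log_2(k+1)}\,\rceil$, and use $K\le(k+1)^p$ and $\log_2(k+1)\le\ell$. The last statement follows from i) and Remark 1. ∎

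**Corollary 1.** Under Assumptions 1–3, a point at which *every* player has regret at most $\epsilon$ can be found with traffic $O(S\ell_1^{\,n+7})$, where $\ell_1=O(\log(MN/\epsilon))$. If $n=N^{o(1)}$ and $M/\epsilon$ is polynomially bounded in $N$, traffic $SN^{o(1)}$ suffices.

*Proof.* Run the algorithm with accuracy $\epsilon/N$ and route its messages along shortest paths. An address takes $O(\log N)$ bits, which is within the $O(\ell_1)$ bits already allowed for each message. Apply parts i) and ii) of Theorem 2. ∎

For strongly monotone games, we replace Assumption 2 by the following.

**Assumption 4.** There are known constants $L\ge\mu>0$ such that, for $x,y\in\Omega$,
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad \|F(x)-F(y)\|\le L\|x-y\|.$$

We write $\kappa=L/\mu$. The game then has a unique Nash equilibrium $x^*$ [9].

**Theorem 3.** Let Assumptions 1, 3 and 4 hold and let $0<\epsilon\le\frac12$. A point $x$ with $\|x-x^*\|_\infty\le\epsilon$ can be found with traffic
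$$O\big(S\,\ell_0^{\,n+7}\log(1/\epsilon)\big),\qquad \ell_0=O(\log(\kappa MN)).$$

*Proof.* We maintain a cube $c+R\,\Omega\subseteq\Omega$ containing $x^*$, starting from $c=0$ and $R=1$. The leader knows $c$, and player $i$ knows $c_i$ and $A_ic$. Each phase halves $R$.

Put $\Lambda=L\sqrt N$, so that $|F_i(x)-F_i(y)|\le\Lambda\|x-y\|_\infty$. Player $i$ privately defines
$$o_i=F_i(c)-\Pi_{[-\Lambda R,\Lambda R]}\,[F_i(c)],\qquad \tilde F_i(y)=\frac{F_i(c+Ry)-o_i}{2\Lambda R}.$$
The map $\tilde F$ is the pseudo-gradient of a game satisfying Assumptions 2 and 3 with the same matrices $A_i$. It is strongly monotone with constant $\mu/(2\Lambda)$.

We claim that $y^*=(x^*-c)/R$ is the equilibrium of this game. If $o_i=0$, the optimality condition for player $i$ is inherited from $x^*$. If $o_i>0$, then $F_i(x^*)\ge F_i(c)-\Lambda R=o_i>0$. This forces $x_i^*=-1$, and hence $y_i^*=-1$, while $\tilde F_i(y^*)\ge0$. So the optimality condition holds again. The case $o_i<0$ is symmetric.

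Run the algorithm on $\tilde F$ with accuracy $\epsilon_0=\mu/(32\Lambda N)$. Its output $\bar y$ satisfies
$$\frac{\mu}{2\Lambda}\|\bar y-y^*\|^2\le\langle\tilde F(\bar y),\bar y-y^*\rangle\le\epsilon_0N,$$
so $\|\bar y-y^*\|\le\frac14$.

Let $e_i\in\{-\frac12,0,\frac12\}$ be nearest to $\bar y_i$. If $|\bar y_i|\le\frac34$, the triangle inequality gives $|y_i^*-e_i|\le\frac12$. Otherwise $\frac12\le|y_i^*|\le1$ and $y_i^*$ has the sign of $e_i$, so the same bound holds. The cube with center $c+Re$ and radius $R/2$ therefore contains $x^*$ and lies in the old cube. The leader sends $e_i$ and $A_ie$ to player $i$, using $O(n_i\log M)$ bits.

After $\lceil\log_2(1/\epsilon)\rceil$ phases, output $c$. By Theorem 2 and the routing in Corollary 1, each phase has traffic $O(S\ell_0^{\,n+7})$. ∎

We next show that the factor $S$ cannot be removed in general. We use Bourgain's theorem in its cut form [24], [25]: there are weights $\omega_U\ge0$, $U\subseteq V$, and an absolute constant $c_0>0$ such that, for all $i,j$,
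$$\frac{c_0\operatorname{dist}(i,j)}{\log N}\le\sum_{U\text{ separates }i,j}\omega_U\le\operatorname{dist}(i,j).\tag{13}$$

**Theorem 4.** Let Assumption 1 hold, let $\mathcal M$ be a matching in $G_I$, and let $0<\epsilon\le\frac1{10}$. Consider a deterministic asynchronous algorithm that achieves $\|x-x^*\|_\infty\le\epsilon$ for all games on $G_I$ satisfying Assumption 4 with $\mu=\frac34$ and $L=\frac32$. Its worst-case traffic is
$$\Omega\Big(\frac{\log(1/\epsilon)}{\log^2N}\sum_{(i,j)\in\mathcal M}\operatorname{dist}(i,j)\Big).$$

*Proof.* Orient each pair $(i,j)\in\mathcal M$ and set
$$J_i=\tfrac12(x_i-\tau_i)^2,\qquad J_j=\tfrac12(x_j-x_i/2)^2 .$$
Each unmatched player $m$ has cost $x_m^2/2$. These games have the stated constants, and $x_j^*=\tau_i/2$. Choose the $\tau_i$ independently and uniformly from a grid in $[-1,1]$ with spacing $5\epsilon$ and $Q\ge2/(5\epsilon)\ge4$ points. A correct output of player $j$ determines $\tau_i$.

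Fix one execution for each $\tau$. For $U\subseteq V$, call the ordered list of deliveries across the cut, with their senders, receivers and contents, the *transcript* of $U$.

Suppose $\tau$ and $\tau'$ have the same transcript. Give the players in $U$ their costs from $\tau$, and the others their costs from $\tau'$. Before, between and after the crossing deliveries, let each side replay the internal deliveries of its own execution. This is a valid execution of the mixed game, and each side produces its original outputs. Correctness forces $\tau_i=\tau_i'$ for every matched pair separated by $U$.

If $s_U$ pairs are separated, the transcript therefore has entropy at least $s_U\log_2Q$. If $B_U$ bits cross the cut, the transcript has at most $B_U$ messages and admits a prefix-free encoding of length $1+O(B_U\log N)$. Since $\log_2Q\ge2$,
$$\mathbb EB_U=\Omega\big(s_U\log(1/\epsilon)/\log N\big).$$
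The upper inequality in (13), applied to the links of $G_C$, shows that the traffic is at least $\sum_U\omega_UB_U$. Taking expectations and applying the lower inequality to the pairs in $\mathcal M$ completes the proof. ∎

**Corollary 2.** Fix $d\ge2$, and let $\kappa\ge2$ and $0<\epsilon\le\frac1{10}$. For every connected $G_C$, consider the optimal deterministic asynchronous traffic for reaching $\|x-x^*\|_\infty\le\epsilon$ under Assumption 4, in the worst case over interference graphs of maximum degree at most $d$. It lies between
$$\Omega\Big(\frac{S\log(1/\epsilon)}{\log^2N}\Big)\quad\text{and}\quad O\big(S\log^{d+8}(\kappa N)\log(1/\epsilon)\big).$$

*Proof.* The upper bound is Theorem 3. For the lower bound, $\sum_{i,j}\operatorname{dist}(i,j)\ge NS$. A uniformly random set of $\lfloor N/2\rfloor$ disjoint pairs thus has expected total distance at least $\lfloor N/2\rfloor S/(N-1)\ge S/2$. Take a set attaining this value, let $G_I$ be a path containing its pairs, and apply Theorem 4, rescaling the costs by a common factor if needed. ∎

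For comparison, consider the graphs allowed in [2]. There, interference neighbors are within distance two in $G_C$. At bounded degree, the extragradient method then sends $O(N\kappa\log(1/\epsilon))$ scalars to reduce the error by a factor $\epsilon$. Theorem 3 replaces $\kappa$ by the mean distance $S/N$ times a polylogarithm of $\kappa N$. On networks of logarithmic diameter, the traffic is nearly linear in $N$ and polylogarithmic in $\kappa$. On networks of large diameter with small $\kappa$, the extragradient bound remains better.

## VI. AN EXAMPLE

Consider a variant of the wireless flow game in [2]. User $i$ sends a bounded flow $x_i$ over a publicly known path $R_i$ with at most $h$ links, where $h$ is fixed. Its cost is
$$J_i(x)=\sum_{l\in R_i}\varphi_{il}\Big(\sum_{j:\,l\in R_j}x_j\Big)-U_i(x_i).$$
The congestion costs $\varphi_{il}$ and the utility $U_i$ are private. Users may value the same link differently, so the game need not have a potential, and [12], [13] do not apply.

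Suppose all flows range over a common interval and the normalized game satisfies Assumption 2. The gradient of user $i$ depends only on its own flow and at most $h$ link loads. After deleting dependent rows, Assumption 3 holds with $n_i\le h+1$ and $M\le hN+1$. Theorem 2, applied with accuracy $\epsilon/N$, gives every user regret at most $\epsilon$. Each user exchanges $O(\log^{h+8}(N/\epsilon))$ bits with the leader, however many users share its links.

## VII. CONCLUSIONS

In a monotone Lipschitz game with scalar actions on a bounded-degree interference graph, each player needs to exchange only polylogarithmically many bits with a leader. For strongly monotone games, this determines the worst-case deterministic asynchronous traffic on every communication graph, up to factors polylogarithmic in $\kappa N$.

Unlike gossip methods, the algorithm concentrates memory and computation at the leader and requires the graphs to be known. The players must also evaluate Gaussian integrals of their own gradients. We do not know whether the dependence on the degree can be made polynomial, or whether the number of rounds can also be made polylogarithmic.
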